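# Reading every bag twice: approximation capability of narrow neural networks on tree-structured domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with nested mean aggregation are universal on tree-structured domains when the dimension of the means is unrestricted. This paper determines what remains when that dimension is bounded. For every schema and every order of aggregations, a rule with four states decides whether such networks separate inputs and whether their sums are universal. Whenever some fixed dimension suffices, dimension one does. The usual bottom-up network separates bags of bags with scalar means, but no fixed dimension separates bags of bags of bags. Averaging each inner bag twice makes sums of scalar networks universal at every depth. Synchronous message passing needs exactly $\lfloor 3k/2\rfloor$ rounds for this at depth $k$. For finite bags, the obstruction gives a sharp threshold on the Lipschitz constant, between chance level and perfect classification.

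## 1 Motivation

Documents in formats such as JSON often contain lists whose items contain further lists. In Figure 1, a computer network is a collection of hosts, a host is a collection of connections, and each connection holds a collection of packets. Multi-instance learning calls such a collection a *bag* and models it as a probability measure.

```
{"hosts":[
  {"connections":[
    {"port":443, "packets":[1500,40,1500]},
    {"port":53,  "packets":[74]}]},
  {"connections":[
    {"port":22,  "packets":[96,96]}]}]}
```
*Figure 1: A document of depth three.*

Pevný and Kovařík [1] proved that networks alternating non-linear layers with means approximate every continuous function of such documents. For a single bag $p$, their approximants have the form

$$\sum_i\alpha_i\,\sigma\Big(\int\phi_i\,dp\Big).$$

Each summand is *narrow*: it extracts one number from the bag. Their induction over the tree loses this property, because a unit at the next level needs many means of the same inner bag at once.

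It is natural to ask whether this loss is necessary. Are sums of narrow networks universal on trees? Can narrow networks at least tell any two documents apart? Results on finite graphs, where one feature per node is as discriminative as any number of features [2, 3], suggest that they can.

This work shows that the answer depends on how often, and in which order, the bags are averaged. Theorem 4 settles both questions for all schemas and all orders. For a schema of depth $k$, it gives the following.

| Order of aggregations | Inputs are separated iff | Sums are universal iff |
|---|---|---|
| one bottom-up pass, as in [1] | $k\le2$ | $k=1$ |
| $T$ bottom-up passes | $k\le2T$ | $k\le2T-1$ |
| $T$ synchronous rounds | $T\ge\lfloor(3k-1)/2\rfloor$ | $T\ge\lfloor3k/2\rfloor$ |
| one pass, inner bags averaged twice | always | always |

When a condition holds, scalar means suffice. When it fails, no fixed dimension does. Two scalar means taken in succession can therefore do what no fixed number of simultaneous means can. Theorem 5 quantifies the failure of a single pass on finite documents.

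## 2 Notation and summary of relevant work

All domains are non-empty compact metric spaces. The space $\mathcal P(Y)$ of Borel probability measures carries the weak topology, and $\mathcal P^k$ is the $k$-fold iterate of $\mathcal P$. Signed measures are finite, and $h_\#\nu$ is the image of $\nu$ under $h$. The map $h^{\times r}$ applies $h$ to each entry of an $r$-tuple.

By the Hahn–Banach and Riesz theorems, a family $\mathcal F\subset C(Y,\mathbb R)$ has dense linear span if and only if every non-zero signed measure $\nu$ satisfies $\int f\,d\nu\ne0$ for some $f\in\mathcal F$. We refer to this as *duality*. Its use for neural networks goes back to [4].

### 2.1 Tree-structured domains

The domains of [1] are the *schemas*, defined recursively as

$$\mathcal X=K\times\mathcal P(\mathcal Y_1)\times\dots\times\mathcal P(\mathcal Y_s),\qquad s\ge0,$$

where $K$ is a compact subset of a Euclidean space and the $\mathcal Y_i$ are schemas. Elements of schemas are *records*. Each occurrence of $\mathcal P$ is a *field*, and its values are *bags*.

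The $s$ displayed fields are the *outer* fields of $\mathcal X$. The *children* of $\mathcal P(\mathcal Y_i)$ are the outer fields of $\mathcal Y_i$, and a field without children is *innermost*. A *branch* is a path from an outer field to an innermost one. The *depth* is the largest number of fields on a branch.

We assume that the input schema has positive depth and that $\mathcal Y$ is infinite for each innermost field $\mathcal P(\mathcal Y)$.

### 2.2 Multi-instance networks with a schedule

During the computation each bag has a *memory*, which is an initially empty list of numbers. The *state* of a record consists of its Euclidean part and the memories of its outer bags. The *context* of a bag consists of the states of all records enclosing it. In particular, it includes the bag's own memory.

**Definition 1.** A *schedule* is a finite word $w=v_1v_2\cdots$ of fields. A *network of width $m$* with schedule $w$ is given by continuous maps $\phi_t$ and $\psi$ between Euclidean spaces. In step $t$ it *reads* the field $v_t$: every bag $p$ of this field appends to its memory the vector

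$$\int\phi_t(\text{state of }y,\ \text{context of }p)\,dp(y)\in\mathbb R^m .$$

The real-valued output is $\psi$ applied to the final state of the input record. The network is *local* if the only part of the context used by $\phi_t$ is the memory of $p$.

Formally, each memory is a continuous function of the sequence of enclosing records, defined by induction on $t$. The networks of [1] read each field once, children first, and ignore the context. Positive results below use only local networks, while negative results allow the full context.

Width refers to the dimension of the means, and the maps $\phi_t,\psi$ are unrestricted. For any continuous non-polynomial activation, networks with one hidden layer approximate these maps uniformly on compact sets [5]. All states range over compact sets, so by induction on $t$ this replacement changes the output arbitrarily little. The separation and density results therefore hold for actual neural networks too.

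## 3 Narrow approximation theorem for probability spaces

The next definition contains the rule that decides both questions.

**Definition 2.** Every field starts with *grade* 0. When a field is read, let $c$ be the least grade of its children, with $c=3$ for an innermost field. Its new grade is

$$\begin{cases}0&\text{if }c\le1,\\ 1&\text{if }c=2,\\ 2&\text{if }c=3\text{ and its old grade is }0,\\ 3&\text{if }c=3\text{ and its old grade is positive.}\end{cases}$$

The *grade of a schedule* is the least final grade of an outer field.

This section treats $\mathcal P^k(X)$, where $X$ is an infinite compact subset of a Euclidean space. Its fields are numbered $1,\dots,k$ from the inside.

**Theorem 1.** *Let $w$ be a schedule of grade $g$ for $\mathcal X=\mathcal P^k(X)$. Networks with schedule $w$ have the following properties.*

*(a) If $g\ge1$, local networks of width one separate the points of $\mathcal X$.*

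*(b) If $g\ge2$, finite sums of local networks of width one are dense in $C(\mathcal X,\mathbb R)$.*

*(c) If $g=0$, then for every $m$ there are two distinct inputs that no network of width $m$ separates.*

*(d) If $g\le1$, then for every $m$ there are probability measures $\mu_1,\mu_2$ on $\mathcal X$ with disjoint supports such that $f_\#\mu_1=f_\#\mu_2$ for every network $f$ of width $m$.*

In case (d), every network of width $m$ classifies the two equally likely classes with accuracy exactly $1/2$. Moreover, take a continuous $f^*:\mathcal X\to[-1,1]$ equal to $1$ and $-1$ on the two supports. Every sum $f$ of such networks satisfies $\int(f^*-f)\,d(\mu_1-\mu_2)=2$, so $\|f^*-f\|_{\sup}\ge1$. Documents with finite bags are dense in $\mathcal X$, so the supremum over them is the same.

The positive half is proved by choosing the network at random. Grades then have the following meaning.

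**Definition 3.** A *random encoder* of $Y$ is a random element $H$ of $C(Y,\mathbb R^a)$, where $a\geq0$. It always has grade 0. It has

- *grade 1* if, for each pair $y\ne y'$, almost surely $H(y)\ne H(y')$;
- *grade 2* if, for each signed measure $\nu\ne0$ on $Y$, almost surely $H_\#\nu\ne0$;
- *grade 3* if $H^{\times r}$ has grade 2 on $Y^r$ for every $r\ge1$.

Each grade implies the lower ones, and the identity map of a Euclidean compact set has grade 3.

Let $C_0$ denote continuous functions vanishing at infinity, and fix a dense sequence $(f_n)$ in the unit ball of $C_0(\mathbb R^d)$. A *generic function* is $\phi=\sum_n2^{-n}\xi_nf_n$, with $\xi_n$ independent and uniform on $[-1,1]$. The effect of one read is described by the next theorem.

**Theorem 2.** *Let $H$ and $S$ be possibly dependent random encoders of $Y$ and $\mathcal P(Y)$. Let $\phi$ be generic and independent of $(H,S)$, and put*

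$$\tau(p)=\int\phi\big(H(y),S(p)\big)\,dp(y).$$

*Then the encoder $(S,\tau)$ of $\mathcal P(Y)$ has*

*(i) grade 1 if $H$ has grade 2;*

*(ii) grade 2 if $H$ has grade 3;*

*(iii) grade 3 if $H$ has grade 3 and $S$ has grade 1.*

The proof needs one property of generic functions.

**Lemma 1.** *Let $\Lambda(\phi)=B(\phi,\dots,\phi)$ for a bounded $q$-linear form $B$ on $C_0(\mathbb R^d)$, $q\ge0$. If $\Lambda$ is not identically zero, then $\Lambda(\phi)\ne0$ almost surely for generic $\phi$.*

*Proof.* By density, $\Lambda(f_n)\ne0$ for some $n$. Given the other coefficients, $\Lambda(\phi)$ is a polynomial in $\xi_n$ with leading coefficient $2^{-nq}\Lambda(f_n)$. It has finitely many roots. ∎

*Proof of Theorem 2.* (i) Fix $p\ne p'$. Almost surely $H_\#p\ne H_\#p'$. Condition on $(H,S)$. If $S(p)\ne S(p')$, we are done. Otherwise $\tau(p)-\tau(p')$ is a non-zero linear functional of $\phi$, and Lemma 1 applies.

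(ii), (iii) Let $\nu\ne0$ be a signed measure on $\mathcal P(Y)^r$, with $r=1$ in case (ii). By the Stone–Weierstrass theorem, the products $\prod_{i\le r}\prod_{j\le d}\int f_{ij}\,dp_i$, with $d\ge1$ and continuous $f_{ij}$, span a dense subspace. Hence for some $d$ the signed measure

$$\int p_1^{\otimes d}\otimes\dots\otimes p_r^{\otimes d}\,d\nu$$

on $Y^{rd}$ is non-zero. Since $H$ has grade 3, so is its image under $H^{\times rd}$, almost surely. Thus, almost surely, there are $u_{ij}\in C_0(\mathbb R^a)$ with

$$\int\prod_{i,j}\Big(\int u_{ij}\circ H\,dp_i\Big)d\nu\ne0.\tag{1}$$

It also holds almost surely that

$$S(p_i)=S(p_j)\ \Rightarrow\ p_i=p_j\quad\text{for all }i,j\text{ and }|\nu|\text{-almost all }(p_1,\dots,p_r).\tag{2}$$

This is trivial in case (ii). In case (iii) it follows from Fubini's theorem, since $S$ has grade 1.

Condition on $(H,S)$ satisfying (1) and (2). For continuous $G$ and $q\ge0$, put

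$$\Lambda_{G,q}(\phi)=\int G\big(S(p_1),\dots,S(p_r)\big)\Big(\sum_i\tau(p_i)\Big)^q d\nu .$$

This is an integral against $(S,\tau)^{\times r}_\#\nu$. By Lemma 1, it suffices to show that some $\Lambda_{G,q}$ is not identically zero. Suppose they all are.

Let $\lambda=S^{\times r}_\#|\nu|$ and disintegrate $\nu=\int\nu_s\,d\lambda(s)$. For almost every $s=(s_1,\dots,s_r)$, the signed measure $\nu_s$ is concentrated on tuples that satisfy $S(p_i)=s_i$ and the implication in (2). As $G$ is arbitrary,

$$\int\Big(\sum_i\tau(p_i)\Big)^qd\nu_s=0\tag{3}$$

for almost every $s$. The left side is continuous in $\phi$, and $C_0$ is separable. Therefore one null set of $s$ serves for all $q$ and all $\phi$.

Consider any function

$$\ell(p_1,\dots,p_r)=\sum_i\int u_i\circ H\,dp_i,\qquad u_i\in C_0(\mathbb R^a).$$

Given $s$ outside the null sets, choose $\phi$ so that each $\phi(\cdot,s_i)$ is the average of those $u_j$ for which $s_j=s_i$. By (2), $\sum_i\tau(p_i)=\ell$ holds $|\nu_s|$-almost everywhere. So (3) gives $\int\ell^q\,d\nu_s=0$, and integrating over $s$ gives $\int\ell^q\,d\nu=0$.

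The functions $\ell$ form a linear space. By polarization, every finite product of them has $\nu$-integral zero. This contradicts (1). ∎

In part (iii), the old memory acts as an identifier. It lets the next read apply different test functions to different bags, although all bags share the same weights.

The negative half rests on two lemmas. The first uses the fact that a projection to a lower dimension forgets orientation.

**Lemma 2.** *Let $\Delta$ be a simplex of dimension $n>m$. For every $N$ there are $N$ probability measures on $\mathcal P(\Delta)$, with pairwise disjoint supports, such that for each affine $A:\Delta\to\mathbb R^m$ the distribution of $A_\#P$ is the same under all of them.*

*Proof.* Identify $\Delta$ with a subset of $\mathbb R^n$. Choose $nN$ disjoint closed balls in it, with centres $c_{ij}$ and common radius $\rho$. For orthogonal matrices $R_1,\dots,R_N$, set

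$$P=\frac1{nN}\sum_{i\le n,\,j\le N}\delta_{c_{ij}+\rho R_je_i}.$$

This map is continuous and injective. Let $\mu_j$ be the law of $P$ when the matrices are independent, $R_j$ is uniform on the component $\det=-1$ of $O(n)$, and the others are uniform on $\det=1$. The supports of the $\mu_j$ are disjoint.

Take a unit vector $v$ in the kernel of the linear part of $A$, and let $Q=I-2vv^{\mathsf T}$. Replacing any $R_j$ by $QR_j$ exchanges the two uniform distributions and leaves $A_\#P$ unchanged. ∎

The second lemma deals with information sent down the tree. Fix the width $m$. For a schedule $w$ on $\mathcal P^k(X)$, $k\ge2$, let $w^-$ be the schedule on $\mathcal P^{k-1}(X)$ obtained by deleting the letter $k$.

**Lemma 3.** *Let $D\subset\mathcal P^k(X)$. Suppose that $h_\#P$ is constant over $P\in D$ whenever $h$ is the final memory of a network with schedule $w^-$. Then, in any network with schedule $w$, all $P\in D$ receive the same memory. The memories inside all these $P$ are computed by a single network with schedule $w^-$.*

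*Proof.* Fix $P_0\in D$. In each $\phi_t$ with $v_t<k$, replace the memory of the outer bag by the constant value it has at that time on input $P_0$. This gives a network with schedule $w^-$. Call its final memory $h$.

Let $P\in D$. As long as its memory agrees with that of $P_0$, the computation inside $P$ is that of $h$. The current memory of an instance $y$ is then an initial segment of $h(y)$. So the next vector appended to the memory of $P$ is the integral of a fixed function against $h_\#P=h_\#P_0$, and the memories continue to agree. ∎

*Proof of Theorem 1.* (a), (b) Take a local network of width one with independent generic $\phi_t$. The memory of a bag of field $j$ depends on that bag alone, so it is a random encoder of $\mathcal P^j(X)$. By Theorem 2 and induction on the steps, it has the grade assigned by Definition 2. A suitable choice of $\psi$ now separates any given pair of points if $g\ge1$. If $g\ge2$, it gives a non-zero integral against any given $\nu\ne0$, and duality yields (b).

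(c), (d) Fix $m$. We prove the following for all $w$ and $N$, by induction on $k$.

- **(C)** If $g=0$, there are $N$ elements of $\mathcal P^k(X)$ with pairwise disjoint supports such that the final memory of every network is constant on their convex hull.
- **(D)** If $g\le1$, there are $N$ probability measures on $\mathcal P^k(X)$ with pairwise disjoint supports under which the final memory of every network has the same distribution.

For $g=0$, (D) follows from (C) by taking Dirac measures. If $w$ never reads $k$, the final memory is empty and (C) is trivial. Otherwise we may delete all steps after the last read of $k$. A read of field 1 gives it grade at least 2, so $g\le1$ now forces $k\ge2$. This also settles the base case.

*Case $g=0$.* The schedule $w^-$ has grade at most 1. Statement (D) for $w^-$ supplies $N$ elements of $\mathcal P^k(X)$. Lemma 3, applied to their convex hull, gives (C).

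*Case $g=1$.* The schedule $w^-$ has grade 2. Write $w=w_1\,(k-1)\,w_2$, where $w_2$ does not read $k-1$. By Definition 2, $w_1^-$ has grade 0. Statement (C) for $w_1^-$, with $m+2$ elements, gives a simplex $\Delta\subset\mathcal P^{k-1}(X)$ of dimension $m+1$.

Fix a network and apply Lemma 3 to $w_1$ and $D=\mathcal P(\Delta)$. After $w_1$, the memory of $P\in\mathcal P(\Delta)$ and the memory of its instance $p\in\Delta$ are both independent of $P$ and $p$. These two bags influence an instance $y$ of $p$ only through their memories. The state of $y$ therefore depends on $y$ alone.

Consequently, the next step appends to the memory of $p$ a vector $A(p)=\int u\,dp$, with $u$ independent of $P$ and $p$. The map $A:\Delta\to\mathbb R^m$ is affine. The memory of $p$ does not change during $w_2$, so the final memory of $P$ is a continuous function of $A_\#P$. The measures of Lemma 2 do not depend on $A$, and they give (D). ∎

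## 4 Narrow approximation theorem for product spaces

A record may contain several bags. The next result shows that combining them costs no grade.

**Theorem 3.** *If $H_1,\dots,H_s$ are independent random encoders of $Y_1,\dots,Y_s$, all of grade $g$, then $H_1\times\dots\times H_s$ has grade $g$.*

*Proof.* It suffices to treat $s=2$, and the cases $g\le1$ are immediate.

Let $g=2$ and let $\nu\ne0$ be a signed measure on $Y_1\times Y_2$. By the Stone–Weierstrass theorem, there is a continuous $f$ on $Y_2$ such that $f(y_2)\nu$ has a non-zero marginal on $Y_1$. Almost surely this marginal has a non-zero image under $H_1$, and hence $(H_1\times\mathrm{id})_\#\nu\ne0$. Condition on $H_1$ and repeat the argument in the second coordinate.

For $g=3$, apply this case to $H_1^{\times r}$ and $H_2^{\times r}$. ∎

## 5 Multi-instance learning and tree-structured data

The preceding results combine into the general statement.

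**Theorem 4.** *All four parts of Theorem 1 hold for every schema $\mathcal X$ and every schedule.*

*Proof.* For (a) and (b), take a local network with independent generic $\phi_t$. Memories of distinct outer fields of a record depend on disjoint sets of the $\phi_t$, so they are independent. By Theorem 3, the state of a record has the least of their grades. Theorem 2 then gives the rule of Definition 2 at each step, and the proof ends as before.

For (c) and (d), note that each of the conditions "the new grade is at least 1", "at least 2" and "at least 3" is a conjunction of lower bounds on the old grades of the field and its children. By induction on the steps, the grade of a field is therefore the minimum, over branches through it, of its grade when schema and schedule are restricted to that branch.

Choose a branch whose restricted schedule has grade $g$. Let $k$ be its length and $\mathcal P(X)$ its innermost field. Fixing all other entries of the records along it embeds $\mathcal P^k(X)$ into $\mathcal X$.

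The memory of each fixed bag is a continuous function of the memories of those bags in its context that lie on the branch. Substituting these functions into the $\phi_t$ and $\psi$ gives a network on $\mathcal P^k(X)$ with the same width and the restricted schedule. Theorem 1 applies to it. ∎

Call a schedule *separating* if its grade is at least 1, and *universal* if it is at least 2. A *pass* reads every field once, children first. A *round* reads every field once, parents first.

Local networks built from rounds are synchronous: every read uses only memories from earlier rounds. Conversely, synchronous message passing on the tree, with means sent up and states sent down, is a special case of networks built from rounds. Both halves of Theorem 4 thus apply to it.

**Corollary.** *Let the schema have depth $k$.*

1. *$T$ passes are separating iff $k\le2T$, and universal iff $k\le2T-1$.*
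2. *$T$ rounds are separating iff $T\ge\lfloor(3k-1)/2\rfloor$, and universal iff $T\ge\lfloor3k/2\rfloor$.*
3. *Reading children first, each outer field once and every other field twice in succession, is universal. No universal schedule reads any field fewer times.*

*Proof.* List the grades along a branch from the inside, writing $3^a$ for $a$ consecutive threes.

After $T\geq1$ passes the list is $(3^{2T-2},2,1,0,\dots)$, by induction. After $3a+1$, $3a+2$ and $3a+3$ rounds it is, respectively,

$$(3^{2a},2,0,\dots),\qquad(3^{2a+1},1,0,\dots),\qquad(3^{2a+2},0,\dots).$$

These lists give parts 1 and 2.

For part 3, two reads give grade 3 to a field whose children have grade 3. Conversely, an outer field reaches grade 2 only if it is read and all fields below it reach grade 3. Each of those needs two reads. ∎

On finite bags over a finite alphabet, one real number can encode a whole bag. The last theorem shows what it costs to escape the obstruction in this way.

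Let $X=\{0,\dots,n\}$, and let $\mathcal D_l\subset\mathcal P^2(X)$ consist of the documents made of $n$ bags with $l$ instances each. Consider networks

$$f(P)=\psi\Big(\int\phi_2\Big(\int\phi_1\,dp\Big)dP(p)\Big),\qquad\phi_1:X\to[0,1]^m,\quad|\psi|\le1,$$

where the outer mean may have any dimension. The *gain* of $f$ is $\mathrm{Lip}(\psi)\,\mathrm{Lip}(\phi_2)$, taken in maximum norms.

**Theorem 5.** *For each $n\ge2$ there are a constant $C$ and, for all large $l$, probability measures $\mu_l^+,\mu_l^-$ on $\mathcal D_l$ with the following properties.*

*(a) If $m<n$ and $f$ has gain at most $L$, where $L\ge1$, then*

$$\Big|\int f\,d\mu_l^+-\int f\,d\mu_l^-\Big|\le C\,\frac{L^{m/(n-m)}}{l}.$$

*(b) If $m$ divides $n$, some network of gain at most $Cl^{n/m-1}$ equals $\pm1$ on the support of $\mu_l^\pm$.*

Thus width $n$ solves the problem with gain independent of $l$. For a proper divisor $m$ of $n$, the advantage in (a) tends to zero when $L=o(l^{n/m-1})$, while gain $Cl^{n/m-1}$ allows perfect classification.

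*Proof.* All implied constants depend only on $n$. Represent a bag by the vector $z\in\mathbb R^n$ of frequencies of the letters $1,\dots,n$, and a document by the matrix $Z$ with these columns. Let the columns of $Z_0$ be the centres of $n$ disjoint closed Euclidean balls of radius $2\rho$ in the simplex of frequencies. Using the Frobenius distance, define

$$u(Z_0+W)=\operatorname{sgn}(\det W)\,\max\{0,\ \rho/2-\operatorname{dist}(W,\rho\,O(n))\}.$$

On the support of $u$, the singular values of $W$ lie in $[\rho/2,3\rho/2]$. Hence each column of $Z$ stays in its ball, $u$ is Lipschitz, and its positive and negative parts $u^\pm$ have disjoint compact supports. For every reflection $Q$,

$$u(Z_0+QW)=-u(Z_0+W).\tag{4}$$

Let $\mu_l^\pm$ choose $Z\in\frac1l\mathbb Z^{n\times n}$ with probability proportional to $u^\pm(Z)$. By (4), both Riemann sums $l^{-n^2}\sum_Zu^\pm(Z)$ equal $\kappa+O(1/l)$, with the same $\kappa>0$.

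(a) The inner mean is $\phi_1(0)+Az$, where $A$ is an $m\times n$ matrix with entries in $[-1,1]$. This formula extends $f$ to all real matrices $Z$. Put

$$F=fu,\qquad J=\lceil2nL\rceil,\qquad M=\lfloor J^{m/(n-m)}\rfloor+1,\qquad\epsilon=M/l.$$

We may assume $\epsilon\le1$. It suffices to prove $l^{-n^2}\sum_ZF(Z)=O(\epsilon)$.

The matrix $A$ maps the grid $\frac1l\{0,\dots,M-1\}^n$ into $[-n\epsilon,n\epsilon]^m$, which is covered by $J^m$ cubes of side $\epsilon/L$. Since $M^n>J^mM^m$, one cube receives more than $M^m$ grid points. An affine subspace of dimension at most $m$ contains at most $M^m$ grid points, because some $m$ coordinates are injective on it. Taking differences, we obtain linearly independent vectors

$$b_0,\dots,b_m\in\tfrac1l\mathbb Z^n,\qquad\|b_j\|_\infty\le\epsilon,\qquad\|Ab_j\|_\infty\le\epsilon/L.$$

Let $U$ be their real span, $\Gamma$ their integer span, and $\Pi$ their half-open parallelepiped. If all columns of $V$ lie in $\Pi$, then $F(Z+V)-F(Z)=O(\epsilon)$, and both terms vanish for $Z$ outside a fixed bounded set. Replacing each $F(Z)$ by its average over $Z+\Pi^n$ therefore changes the normalized sum by $O(\epsilon)$.

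After this replacement, each coset $Z+\Gamma^n$ contributes a multiple of the integral of $F$ over $Z+U^n$. All these integrals vanish. Indeed, $\dim U>m$, so $U$ contains a unit vector $v$ with $Av=0$. For $Q=I-2vv^{\mathsf T}$, the isometry $Z_0+W\mapsto Z_0+QW$ moves each column along $v$. It therefore preserves both $Z+U^n$ and $f$, while by (4) it negates $u$.

(b) Write $n=qm$ and $B=2l+1$, and split the letters $1,\dots,n$ into $m$ groups of size $q$. Let coordinate $j$ of $\phi_1$ equal $B^{1-i}$ on the $i$-th letter of group $j$, and zero on all letters outside that group.

Compare the frequency vectors $z,z'$ of two bags of size $l$ within one group. If they first differ at a position $i<q$, the corresponding means differ by at least

$$B^{1-i}\Big(\frac1l-\frac1{B-1}\Big)=\frac{B^{1-i}}{2l}\ge B^{1-q}.$$

If they differ only at position $q$, the means differ by $B^{1-q}$ times that difference. Frequencies lie in $[0,1]$, so $z$ is a $B^{q-1}$-Lipschitz function of the inner mean. Extend this function coordinatewise to $\mathbb R^m$ with the same constant.

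Obtain $\phi_2$ by composing it with $z\mapsto n(\chi_1(z)z,\dots,\chi_n(z)z)$. Here $\chi_i$ is a fixed compactly supported Lipschitz function, equal to 1 on the $i$-th ball and 0 on the others. The outer mean then equals $Z$. Finally, let $\psi$ be a fixed Lipschitz function into $[-1,1]$ that equals $\pm1$ on the support of $u^\pm$. ∎

## 6 Related Work

The closest results on width are those of Amir et al. [2] and Bravo et al. [3]. They show that on finite graphs with discrete labels, message passing with one-dimensional features matches the Weisfeiler–Leman test without extra rounds. The use of generic parameters above follows their idea. On iterated spaces of measures, universality is known when the width is unrestricted [1, 6]. The Corollary shows that on tree-structured domains of measures, bounding the width multiplies the required number of rounds by asymptotically $3/2$.

The positive statements for one pass on $\mathcal P(X)$ and $\mathcal P^2(X)$ are known. They amount to the Cramér–Wold theorem for random measures, which underlies the metrics of [7, 8]. It is also known that slicing one level further can lose information. Shevtsov's example in [9, Appendix A.3] uses a random rotation to construct two random measures that one-dimensional slicing does not distinguish, and Mitra [10] found a related phenomenon for Wishart matrices. Lemma 2 is an example of this kind. The contributions here are that a second read removes the obstruction at all depths, the classification of all schedules, and the threshold of Theorem 5.

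Lower bounds on the latent dimension of Deep Sets [11, 12] concern a single network on flat sets, and the inputs it confuses depend on the network. Theorem 4(c) and (d) defeat all networks of a given width at once, and hence also their sums. Communication lower bounds for stacked Deep Sets with noisy means appear in [13]. Theorem 4 assumes neither noise nor limited precision.

Feeding a mean back to the instances is the equivariant layer of [14], and positional encodings like that in Theorem 5(b) are used in [14, 15]. The role of the first read resembles that of random node identifiers [16]. Here, however, the identifier is computed from the bag, and the resulting networks are deterministic.

## 7 Conclusion

Whether narrow networks separate tree-structured inputs, and whether their sums are universal, is decided by the schedule alone. The bottom-up architecture loses the second property at depth two and the first at depth three. One additional scalar mean per inner bag restores both on every schema.

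The density results are qualitative: they bound neither the number of summands nor the size of the maps $\phi_t$. The threshold of Theorem 5 is shown to be sharp only when $m$ divides $n$, and it would be interesting to find such thresholds for arbitrary schedules.

## References

[1] T. Pevný, V. Kovařík. Approximation capability of neural networks on spaces of probability measures and tree-structured domains. arXiv:1906.00764, 2019.

[2] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[3] C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

[4] G. Cybenko. Approximation by superpositions of a sigmoidal function. Math. Control Signals Systems 2, 1989.

[5] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6, 1993.

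[6] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. arXiv:2306.03698, 2023.

[7] M. Catalano, H. Lavenant. Hierarchical integral probability metrics: a distance on random probability measures with low sample complexity. ICML, 2024.

[8] E. Akbari et al. Vertical sliced Wasserstein distances for meta-measures. arXiv:2610.20743, 2026.

[9] K. Nguyen, H. Nguyen, T. Pham, N. Ho. Lightspeed geometric dataset distance via sliced optimal transport. arXiv:2501.18901.

[10] S. K. Mitra. Some characteristic and noncharacteristic properties of the Wishart distribution. Sankhyā A 31, 1969.

[11] E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. arXiv:2107.01959, 2021.

[12] A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

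[13] D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

[14] M. Zaheer et al. Deep Sets. NeurIPS, 2017.

[15] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[16] R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
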